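# How Many Subspaces Does Alignment Need? A View from the Spurious Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace representation alignment (SRA) avoids the conflict between aligning domains and predicting well by aligning only within subspaces. Its guarantee uses one subspace per value of the optimal predictor, typically a continuum, while its implementation uses finitely many. We ask when finitely many subspaces give exact alignment with no loss of causal information, and how many are needed.

The answer is governed by the *spurious* factor. We give a necessary and sufficient condition for finiteness. In particular, finitely many subspaces suffice for every bounded causal shift if and only if the spurious distributions of the training domains are linearly independent. For two domains and an interval of causal likelihood ratios, we find the exact minimum. For $d+1$ domains with weak Gaussian spurious shift of strength $\sigma$, the minimum is $(2/\pi\mathrm e)^{d/2}\sigma^{-d}$ times a normalized volume of the causal shift, up to a factor polynomial in $d$. In this regime, for large $d$, every nearly minimal projector, together with the causal factor, reveals about half of the variance of the spurious factor.

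## 1. Introduction

Domain generalization (DG) seeks a predictor that is trained on a few domains and remains accurate on new ones. A common strategy makes the representation look the same in every training domain. Its variants fall into three families, according to what they condition on.

*Marginal alignment* matches the whole representation distribution (Ganin et al., 2016). When label marginals differ, it forces prediction error (Zhao et al., 2019).

*Label-conditional alignment* matches distributions within classes (Tachet des Combes et al., 2020) or within finitely many categories derived from the label (Liang et al., 2025). The conditioning variable is then a function of the label, and in general not of the input.

*Subspace alignment* (Vuong et al., 2025) matches distributions within the level sets of a projector $\Gamma$ of the input. Taking $\Gamma$ to be the optimal predictor equalizes the label marginals within each subspace. The aim is to promote invariance, which is part of a sufficient condition for generalization, while preserving causal information, which is necessary.

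In the implementation of SRA, these level sets are replaced by 16 prototypes per class. It is not known whether a finite budget can deliver what the ideal projector delivers. The closest result suggests that it cannot. By Rosenbaum and Rubin (1983), a function of a covariate balances that covariate only if it determines the propensity score, which usually takes infinitely many values (see Wang et al., 2023, for a use in DG). However, the SRA projector also sees the spurious factor, which need not be balanced. This changes the answer.

**Table 1.** Minimal number $M^*$ of subspaces for $d+1$ domains. The set $L\subset\mathbb R^d$ is the support of the causal log-likelihood ratios.

| Spurious factor | Conclusion | Result |
|---|---|---|
| Ignored by the projector | No finite solution if $L$ is infinite | Prop. 3.1 |
| Arbitrary | Criterion for $M^*<\infty$, and largest possible dimension of $L$ | Thm. 3.4 |
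| Generic with $n$ values | Always finite if $d+1\le n$; otherwise only for finite $L$ | Cor. 3.5 |
| Two domains, $L$ an interval | $M^*=1+\lceil \operatorname{length}(L)/\Delta\rceil$ | Thm. 4.1 |
| Weak Gaussian shift | $M^*\approx(2/\pi\mathrm e)^{d/2}\sigma^{-d}\times$ normalized volume of $L$ | Thm. 4.3 |

Our contributions are as follows.

**1. When is finite alignment possible?** We characterize the training distributions that admit it. A single additional training domain can turn "always possible" into "possible only in trivial cases" (Section 3).

**2. How many subspaces are needed?** We give an exact formula for two domains and the sharp exponential constant for many domains under weak Gaussian shift (Sections 4.1 and 4.2).

**3. What does an economical projector reveal?** In the Gaussian regime, a nearly minimal budget forces the representation to encode a large share of the spurious factor (Section 4.3).

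## 2. Preliminaries

All spaces are standard Borel, all maps are measurable, and logarithms are natural. We write $\nu(\phi)=\int\phi\,d\nu$. As in Vuong et al. (2025), we work with population distributions.

### 2.1 Assumptions on the Data

We use the structural causal model of Vuong et al. (2025), with $K=d+1\ge2$ training domains indexed by $i=0,\dots,d$. In domain $\mathbb P^i$, the causal factor, spurious factor and noise satisfy
$$(Z_c,Z_e,U)\sim\mu_i\otimes\nu_i\otimes\mathrm{Unif}[0,1],\qquad X=\psi_x(Z_c,Z_e,U).$$
The label has conditional law $\eta(Z_c)$ in every domain.

**Assumption 2.1 (Readable factors).** The map $\psi_x$ is injective.

This assumption is needed only for our constructions. The impossibility results and lower bounds hold without it.

**Assumption 2.2 (Overlap).** The $\nu_i$ are mutually absolutely continuous. So are the $\mu_i$, and
$$\ell(z)=\Big(\log\frac{d\mu_i}{d\mu_0}(z)\Big)_{i=1}^d$$
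is bounded.

The *causal shift set* $L\subset\mathbb R^d$ is the support of the law of $\ell(Z_c)$. It is compact.

### 2.2 Revisiting Subspace Representation Alignment

**Definition 2.3 (Exact solution).** A representation $g$ and a projector $\Gamma:\mathcal X\to\{1,\dots,M\}$ form an *exact solution* if:

- **(N)** $Z_c$ is almost surely a function of $g(X)$;
- **(A)** for every subspace $m$ of positive probability, the law of $g(X)$ given $\Gamma(X)=m$ is the same in all training domains.

Let $M^*$ be the least such $M$, with $M^*=\infty$ if there is none.

Condition (A) says that the SRA penalty vanishes. Condition (N) is the invariance-preserving condition of Vuong et al. for the invariant representation $Z_c$. It allows a classifier on top of $g$ to output $\eta(Z_c)$. Conversely, if $\eta$ is injective, then optimality for cross-entropy on the training domains already implies (N).

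With prototypes, $\Gamma$ is a function of $g$. Requiring this does not change $M^*$, because $g$ can be replaced by $(g,\Gamma)$.

## 3. Finite Alignment: Necessity and Sufficiency

### 3.1 Why do invariant projectors fail?

We begin with a quantitative form of the Rosenbaum–Rubin obstruction. Let $E$ be a uniformly chosen training domain and put $p(Z_c)=\mathbb P(E=\cdot\mid Z_c)$. Define
$$q_M^2=\inf_{a_1,\dots,a_M}\mathbb E\min_m\|p(Z_c)-a_m\|_1^2.$$

**Proposition 3.1 (Misalignment or leakage).** If $g$ satisfies (N) and $\Gamma$ takes $M$ values, then
$$\sqrt{I(g(X);E\mid\Gamma)}+\sqrt{I(\Gamma;E\mid Z_c)}\ \ge\ q_M/\sqrt2 .$$
If $L$ is infinite, then $q_M>0$ for every $M$. (Proof in Appendix A.1.)

Thus, when $L$ is infinite, the projector of an exact solution cannot be a function of $(Z_c,U)$. If the projector is computed from $g$, then **zero SRA penalty together with (N) certifies that $g$ is not invariant**.

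### 3.2 Conditions for Finite Alignment

Within an aligned subspace, the odds between domains must not depend on $Z_c$. A projector can achieve this by admitting, for each $z_c$, a set of spurious values that offsets the odds contributed by $z_c$.

**Definition 3.2.** A set $\Lambda=\{\lambda_1,\dots,\lambda_M\}\subset\mathbb R^d$ *serves* $t\in\mathbb R^d$ if there are functions $\gamma_m:\mathcal Z_e\to[0,1]$ with $\sum_m\gamma_m=1$ almost everywhere and
$$\nu_i(\gamma_m)=\nu_0(\gamma_m)\exp(\lambda_{m,i}-t_i)\quad\text{for all }m\text{ and }1\le i\le d.\tag{1}$$

In the language of Blackwell (1953), the spurious experiment has a garbling whose log-likelihood ratios lie in $\Lambda-t$.

**Lemma 3.3 (Reduction).** $M^*$ is the least size of a set that serves every point of $L$. (Proof in Appendix A.1.)

To state the criterion, put $\operatorname{Exp}(t)=(1,\mathrm e^{t_1},\dots,\mathrm e^{t_d})$ and
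$$V=\{(\nu_0(\phi),\dots,\nu_d(\phi)):\phi\text{ bounded}\}\subseteq\mathbb R^K.$$
Call $P\subset\mathbb R^d$ *compatible* if $\operatorname{Exp}(t-t')\in V$ for all $t,t'\in P$.

Let $k$ be the largest number of blocks in a partition of the domains whose block indicators all lie in $V$. In other words, membership in each block must have a bounded unbiased estimator based on $Z_e$. Note that $1\le k\le\dim V$.

**Theorem 3.4 (Necessary and sufficient condition).**

(i) $M^*<\infty$ if and only if $L$ is a finite union of compatible sets.

(ii) If $M^*<\infty$, then $L$ has Hausdorff dimension at most $k-1$, and $L$ is finite when $k=1$. For any spurious laws, dimension $k-1$ is attained by some causal laws with $M^*<\infty$.

(Proof in Appendix A.2.)

**Corollary 3.5 (One domain too many).**

(i) $M^*<\infty$ for all causal laws satisfying Assumption 2.2 if and only if $\nu_0,\dots,\nu_d$ are linearly independent.

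(ii) Suppose that $Z_e$ takes $n$ values. For Lebesgue-almost all spurious laws, the following holds. If $K\le n$, then $M^*$ is always finite. If $K>n$, then $M^*$ is finite only when $L$ is finite.

(Proof in Appendix A.2.)

One might expect the loss of one rank to exclude one direction of causal shift. Generically, it excludes every infinite shift set. Rank conditions also govern perfect privacy (Rassouli and Gündüz, 2021), where an output must be independent of a private variable. Here the additional rigidity arises because one finite set must serve infinitely many points.

## 4. Counting the Subspaces

### 4.1 Two Domains

Let $d=1$, and define
$$\mathrm{ROC}(\alpha)=\max\{\nu_1(\phi):0\le\phi\le1,\ \nu_0(\phi)=\alpha\},$$
$$\Delta=\inf_{0<\alpha<1}\big[\operatorname{logit}\mathrm{ROC}(\alpha)-\operatorname{logit}\alpha\big].$$
Thus $\Delta$ is the smallest log odds ratio among optimal tests of the domain based on $Z_e$.

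**Theorem 4.1 (Exact count).** If $L=[a,b]$ with $a<b$, then
$$M^*=1+\Big\lceil\frac{b-a}{\Delta}\Big\rceil,$$
read as $\infty$ when $\Delta=0$. For $\nu_0=N(0,1)$ and $\nu_1=N(\sigma,1)$ with $\sigma>0$, we have $\Delta=2\operatorname{logit}\Phi(\sigma/2)$, where $\Phi$ is the normal distribution function. (Proof in Appendix A.3.)

For $L=[-3,3]$, this gives $M^*=5$ at $\sigma=1$ and $M^*=39$ at $\sigma=0.1$. The latter exceeds the 32 prototypes that SRA allots to a binary task. A weaker spurious shift makes exact alignment more expensive.

### 4.2 Many Domains

A simple bound shows that the budget can grow exponentially with the number of domains, at any fixed spurious strength.

**Proposition 4.2.** Let $\omega=\frac1d\sum_{i=1}^d[\mathrm{KL}(\nu_0\|\nu_i)+2\,\mathrm{TV}(\nu_0,\nu_i)]$. If $0<\omega<\infty$, then
$$M^*\ge\operatorname{vol}(L)/(2\mathrm e\,\omega)^d.$$
(Proof in Appendix A.4.)

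We now find the sharp constant in the Gaussian model. Fix the causal laws, $d\ge2$, and an invertible matrix $B$ with rows $b_1,\dots,b_d$. Let
$$\nu_0=N(0,I_d),\qquad \nu_i=N(\sigma b_i,I_d).$$
Write $\mathcal N(L,\sigma)$ for the least number of balls of radius $\sigma$ that cover $L$.

**Theorem 4.3 (Sharp budget).**

(i) There is an absolute constant $c_0$ such that
$$\Big(\frac2{\pi\mathrm e}\Big)^{d/2}\frac{\operatorname{vol}(L)}{|\det B|}\ \le\ \liminf_{\sigma\to0}\sigma^dM^*\ \le\ \limsup_{\sigma\to0}\sigma^dM^*\ \le\ c_0d^6\Big(\frac2{\pi\mathrm e}\Big)^{d/2}\frac{\operatorname{vol}(L)}{|\det B|}.$$

(ii) For all small $\sigma$, the ratio $M^*/\mathcal N(L,\sigma)$ lies between two positive constants depending only on $d$ and $B$.

(Proof in Appendices A.4 and A.5.)

Part (ii) also covers sets of volume zero. For instance, if $L$ is a smooth $r$-dimensional manifold, then $M^*$ has order $\sigma^{-r}$.

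To first order in $\sigma$, equation (1) asks for a randomized partition of a Gaussian whose cell means lie in a prescribed translate of a fixed point set. In dual quantization (Pagès and Wilbertz, 2012), the mean of the code point given the input equals the input. Here the conditioning goes the other way. A related geometric problem asks when every translate of a lattice meets all convex sets of Gaussian measure $1/2$ (Banaszczyk and Szarek, 1997).

Our projector starts by choosing a code point from a slightly shrunken version of the ball whose diameter joins the origin to the rescaled spurious vector. Each cell is then a spherical cap whose mean overshoots its code point. Dilution removes the overshoot, and a small linear correction makes (1) exact. Spherical caps are also used for unbiased private estimation (Bhowmick et al., 2018). The code points come from the smooth coverings of Ordentlich, Regev and Weiss (2023), which build on Erdős and Rogers (1962).

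### 4.3 What does an economical projector reveal?

In the Gaussian model, the fraction of spurious variance explained by the causal factor and the subspace index is
$$\varrho=\frac1d\,\mathbb E_0\big|\mathbb E_0[Z_e\mid Z_c,\Gamma]\big|^2,$$
where $\mathbb E_0$ is expectation under $\mathbb P^0$. An invariant projector has $\varrho=0$.

**Corollary 4.4 (Half of the spurious variance).** Suppose that $\operatorname{vol}(L)>0$ and that $\ell(Z_c)$ has density at most $D/\operatorname{vol}(L)$ under $\mathbb P^0$. Fix $A\ge1$. Any family of exact solutions with at most $AM^*$ subspaces satisfies
$$\limsup_{\sigma\to0}\Big|\varrho-\frac12\Big|\le\sqrt{\frac{\log(c_0d^6AD)}{2d}}.$$
(Proof in Appendix A.5.)

The right side tends to zero as $d\to\infty$ whenever $AD=\exp(o(d))$. If $\Gamma$ is a function of $g$, then $g$ determines $(Z_c,\Gamma)$. It therefore explains at least about half of the spurious variance, even though the spurious shift is arbitrarily weak.

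## 5. Conclusion

Finitely many subspaces can give exact alignment without losing causal information. For an infinite causal shift set, they do so only by using the spurious factor to cancel the causal shift. We characterized when this is possible and determined its cost for two domains and for weak Gaussian shift.

We have not closed the polynomial gap in Theorem 4.3, and its constant is proved for $\sigma\to0$ at fixed $d$. Our results concern representations at the population level. They do not imply poor target accuracy, since a classifier may ignore the spurious information that its input contains.

## Impact Statement

This work is theoretical. It cautions against treating a vanishing conditional alignment penalty as evidence that spurious information has been removed.

## A. Theoretical Development

Whenever (1) holds, write $w_m=\nu_0(\gamma_m)$. These weights sum to one, and summing (1) over $m$ gives
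$$\operatorname{Exp}(t)=\sum_mw_m\operatorname{Exp}(\lambda_m).\tag{2}$$
Products, quotients, exponentials and logarithms of vectors are taken coordinatewise.

### A.1 Invariant Projectors and the Reduction

**Proof of Proposition 3.1.** Put $p'=\mathbb P(E=\cdot\mid Z_c,\Gamma)$ and $p''=\mathbb P(E=\cdot\mid\Gamma)$. Pinsker's inequality and (N) give
$$\mathbb E\|p'-p''\|_1^2\le2I(Z_c;E\mid\Gamma)\le2I(g(X);E\mid\Gamma),$$
$$\mathbb E\|p'-p\|_1^2\le2I(\Gamma;E\mid Z_c).$$
Since $p''$ takes at most $M$ values, $\mathbb E\|p-p''\|_1^2\ge q_M^2$. The triangle inequality proves the bound.

The posterior $p$ is the normalization of $\operatorname{Exp}(\ell)$, which is a continuous injective function of $\ell$. If $L$ is infinite, choose $M+1$ support points of $p$ at mutual distance at least $4r>0$. Any $M$-point set is at distance at least $r$ from the $r$-ball around one of them. Each of these balls has positive probability, so $q_M>0$. ∎

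**Proof of Lemma 3.3.** Fix $\Lambda$. The tuples $\gamma=(\gamma_m)$ with $\gamma_m\ge0$ and $\sum_m\gamma_m=1$ form a compact metrizable set in the weak topology of $L^2(\sum_i\nu_i)^M$. Equation (1) is a closed condition on $(t,\gamma)$. Two facts follow:

- The set of served points is closed.
- On this set, a solution can be chosen as a Borel function of $t$, by the Kuratowski–Ryll-Nardzewski selection theorem. Since the $L^2$ space is separable, this choice has a jointly measurable version $\gamma_m(t,z_e)$.

For any projector, put $\gamma_m^z(z_e)=\mathbb P(\Gamma=m\mid Z_c=z,Z_e=z_e)$. This averages only over $U$, so it does not depend on the domain. With $\ell_0=0$,
$$\mathbb P^i(Z_c\in dz,\Gamma=m)=\exp(\ell_i(z))\,\nu_i(\gamma^z_m)\,\mu_0(dz).\tag{3}$$

Take an exact solution and discard its null subspaces, which are the same in all domains. Set
$$\lambda_{m,i}=\log\frac{\mathbb P^i(\Gamma=m)}{\mathbb P^0(\Gamma=m)}.$$
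By (N) and (A), the measure (3) is $\exp(\lambda_{m,i})$ times its counterpart for $i=0$. So $\Lambda$ serves $\ell(z)$ for almost every $z$, where equal $\lambda_m$ may be merged. By closedness it serves all of $L$.

Conversely, suppose that $\Lambda$ serves $L$. Use $U$ to draw $\Gamma=m$ with probability $\gamma_m(\ell(Z_c),Z_e)$. This defines a function of $X$ by Assumption 2.1. By (1), the measures (3) are proportional across domains. Hence $\Gamma$ and $g=(Z_c,\Gamma)$ form an exact solution. ∎

### A.2 Conditions for Finite Alignment

**Proof of Theorem 3.4(i).**

*"Only if" direction.* Let $\Lambda$ serve $L$. Choose a solution of (1) for each $t\in L$, and group the points $t$ according to their active set $\{m:w_m(t)>0\}$. There are finitely many groups.

If $m$ is active at $t'$, then $\operatorname{Exp}(\lambda_m-t')\in V$, as witnessed by $\gamma_m/w_m$. For $t,t'$ in the same group, (2) therefore gives
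$$\operatorname{Exp}(t-t')=\sum_{m\text{ active}}w_m(t)\operatorname{Exp}(\lambda_m-t')\in V.$$

*"If" direction.* The closure of a compatible set is compatible, so it suffices to serve a compact compatible set $P$. Let $W=\operatorname{span}\operatorname{Exp}(P)$. Compatibility gives $\operatorname{Exp}(-t)W\subseteq V$ for $t\in P$. Using a basis of $V$, fix a linear map $v\mapsto\phi_v$ and $c>0$ such that $\nu_i(\phi_v)=v_i$ and $\|\phi_v\|_\infty\le c|v|$.

Fix $t^0\in P$. In the affine space $\{v\in W:v_0=1\}$, take a small full-dimensional simplex containing $\operatorname{Exp}(t^0)$ in its relative interior. Its vertices are positive, so they have the form $\operatorname{Exp}(\lambda_m)$.

For $t\in P$ near $t^0$, let $w_m$ be the barycentric coordinates of $\operatorname{Exp}(t)$, and put
$$v^m=\operatorname{Exp}(\lambda_m-t)-\mathbf 1\in V,\qquad\gamma_m=w_m(1+\phi_{v^m}).$$
If the simplex is small enough, then $|v^m|\le1/c$, so $\gamma_m\ge0$. Since $\sum_mw_mv^m=0$, we have $\sum_m\gamma_m=1$. Equation (1) holds by construction. Thus a finite set serves a neighborhood of $t^0$ in $P$, and compactness finishes the proof. ∎

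**Proof of Theorem 3.4(ii).** We follow an algebraic set to the coordinate hyperplanes, in the spirit of Bergman (1971).

Let $P$ be nonempty and compatible. Let $\mathcal W\subseteq\mathbb C^K$ be the Zariski closure of
$$\{a\operatorname{Exp}(t):a\in\mathbb C^*,\ t\in P\}.$$
Let $\mathcal Y$ be an irreducible component of $\mathcal W$. It is invariant under the connected group $\mathbb C^*$, so it contains the origin. It also meets $(\mathbb C^*)^K$, because the generating set lies there and is Zariski dense in $\mathcal W$.

*Step 1: supports give indicators.* Let $V_{\mathbb C}$ be the complexification of $V$. The condition $v/v'\in V_{\mathbb C}$ is Zariski closed in $v\in\mathbb C^K$ and in $v'\in(\mathbb C^*)^K$. It holds on the generating set, hence for all $v\in\mathcal W$ and $v'\in\mathcal W\cap(\mathbb C^*)^K$.

A nonempty Zariski open subset of an irreducible complex variety is dense in the usual topology. So, for any $v\in\mathcal Y$, we may let $v'\to v$ within $\mathcal Y\cap(\mathbb C^*)^K$. Then $v/v'$ tends to the indicator of $\{i:v_i\ne0\}$. This indicator lies in $V_{\mathbb C}\cap\mathbb R^K=V$.

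*Step 2: dimension gives a chain of supports.* For an irreducible subvariety $\mathcal Y'\subseteq\mathcal Y$, let $\mathcal A(\mathcal Y')$ be the set of coordinates that do not vanish identically on it. By irreducibility, this is the support of some point of $\mathcal Y'$. Its indicator therefore lies in $V$.

Suppose that $0\in\mathcal Y'$ and $\dim\mathcal Y'=j\ge1$. Choose $i\in\mathcal A(\mathcal Y')$. By the principal ideal theorem, $\mathcal Y'\cap\{v_i=0\}$ has a component through the origin of dimension $j-1$. Its set $\mathcal A$ is strictly smaller.

Starting from $\mathcal Y$, of dimension $n$, we obtain a chain
$$\emptyset=\mathcal A_0\subsetneq\mathcal A_1\subsetneq\dots\subsetneq\mathcal A_n=\{0,\dots,d\}.$$
Successive differences form a partition with $n$ blocks whose indicators lie in $V$. Hence $n\le k$.

*Step 3: conclusion.* The algebraic set $\mathcal W\cap\{v_0=1\}$ has complex dimension at most $k-1$. Its real points have Hausdorff dimension at most $k-1$, and are finite in number if $k=1$. They include $\operatorname{Exp}(P)$. Since $\operatorname{Exp}$ is a diffeomorphism onto its image, part (i) gives the claim for $L$.

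*Attainment.* Take a partition into $k$ blocks with indicators in $V$. Number the blocks $0,\dots,k-1$, with domain $0$ in block $0$. Let $\mu_0$ be uniform on $[-\frac12,\frac12]^{k-1}$. For $i$ in block $j$, set $d\mu_i/d\mu_0=1+z_j$, where $z_0=0$.

Then $L$ has dimension $k-1$. Each $\operatorname{Exp}(t-t')$ with $t,t'\in L$ is constant on blocks, so $L$ is compatible. ∎

**Proof of Corollary 3.5.** (i) Linear independence is equivalent to $V=\mathbb R^K$, in which case every set is compatible. Otherwise $k\le d$. The causal laws above, built with singleton blocks, then have $\dim L=d>k-1$, so $M^*=\infty$.

(ii) For $K\le n$, almost all spurious laws are linearly independent. Let $K>n$, and fix a nonempty proper set $\mathcal A$ of domains. Choose $n+1$ domains, including some $j\in\mathcal A$ and $j'\notin\mathcal A$.

If $\mathbf 1_{\mathcal A}\in V$, then the square matrix with rows $(\nu_i(1),\dots,\nu_i(n),\mathbf 1_{\mathcal A}(i))$ is singular. Its determinant is a polynomial in the spurious laws. It is nonzero when $\nu_j=\nu_{j'}$ and the $n$ chosen laws other than $\nu_{j'}$ are independent. So it vanishes only on a null set. There are finitely many $\mathcal A$, and hence $k=1$ almost everywhere. ∎

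### A.3 Two Domains

**Proof of Theorem 4.1.**

*Step 1: two points.* For $x<t<x'$, put
$$\alpha=\frac{\mathrm e^t-\mathrm e^x}{\mathrm e^{x'}-\mathrm e^x},\qquad\beta=\alpha\,\mathrm e^{x'-t}.$$
Then $1-\beta=(1-\alpha)\mathrm e^{x-t}$, so $\operatorname{logit}\beta-\operatorname{logit}\alpha=x'-x$.

By (1) and (2), the pair $\{x,x'\}$ serves $t$ if and only if some test has size $\alpha$ and power $\beta$. Since $\beta>\alpha$, mixing an optimal test with the constant test shows that this is equivalent to $\beta\le\mathrm{ROC}(\alpha)$.

As $t$ ranges over $(x,x')$, the size $\alpha$ ranges over $(0,1)$. The endpoints are trivially served. Hence $\{x,x'\}$ serves $[x,x']$ if and only if $x'-x\le\Delta$. An equally spaced grid gives the upper bound.

*Step 2: distant points do not help.* Suppose that $\Lambda$ serves $t\in(x,x')$ and has no point in $(x,x')$. The test $\phi=\sum_{\lambda_m\ge x'}\gamma_m$ has size $\alpha_1$ and power $\beta_1$ satisfying
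$$\beta_1\ge\mathrm e^{x'-t}\alpha_1,\qquad1-\beta_1\le\mathrm e^{x-t}(1-\alpha_1).$$
If $\alpha\le\alpha_1$, use the test $(\alpha/\alpha_1)\phi$. Otherwise use $1-\frac{1-\alpha}{1-\alpha_1}(1-\phi)$. In both cases the size is $\alpha$ and the power is at least $\beta$. So $\{x,x'\}$ serves $t$.

*Step 3: counting.* If $\Lambda$ serves $[a,b]$, then (2) gives $\min\Lambda\le a$ and $\max\Lambda\ge b$. At most $M-2$ points remain, and they cut $[a,b]$ into at most $M-1$ intervals. By Steps 1 and 2, each has length at most $\Delta$. This proves the lower bound.

*Gaussian case.* Here $\mathrm{ROC}(\Phi(u))=\Phi(u+\sigma)$. Also $(\operatorname{logit}\Phi)'(u)=H(u)+H(-u)$, where the normal hazard rate $H=\Phi'/(1-\Phi)$ is convex (Sampford, 1953). The integral of an even convex function over an interval of length $\sigma$ is smallest on $[-\sigma/2,\sigma/2]$. This gives the formula for $\Delta$. ∎

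### A.4 Lower Bounds for Many Domains

**Proof of Proposition 4.2.** Suppose that $\Lambda$ serves $t$. Apply $|\log r|\le-\log r+2(r-1)_+$ with $r=\nu_i(\gamma_m)/w_m$ for each active $m$. Data processing for KL and TV gives
$$\sum_mw_m\|\lambda_m-t\|_1\le d\omega.$$
So the $\ell_1$ balls of radius $d\omega$ around $\Lambda$ cover $L$. Each has volume $(2d\omega)^d/d!\le(2\mathrm e\,\omega)^d$. ∎

From now on, $G\sim N(0,I_d)$ and $\sigma\le1$. Constants in $O(\cdot)$ depend only on $d$ and $B$. We write $h$ for differential entropy. The next lemma uses the standard converse argument for common information (Wyner, 1975).

**Lemma A.1.** Let $S$ be independent of $G$, and let $T=T(S)\in L$. Suppose that $\mathbb P(\Gamma=m\mid S,G)=\gamma_m(S,G)$, where $\gamma(S,\cdot)$ almost surely solves (1) at $T$ for a fixed $M$-point set $\Lambda$. Put
$$\widehat G=\mathbb E[G\mid S,\Gamma],\qquad\varrho=\mathbb E|\widehat G|^2/d,\qquad u=\sigma^{-1}B^{-1}(\lambda_\Gamma-T).$$
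Then $\mathbb E|u|^2\le d\varrho+O(\sigma)$. If $h(T)$ is finite, then
$$M\ge\frac{\exp h(T)}{\sigma^d|\det B|}\Big[2\pi\mathrm e\big(\varrho(1-\varrho)+O(\sigma)\big)\Big]^{-d/2}.\tag{4}$$

**Proof.** Equation (1) says that
$$\lambda_{\Gamma,i}-T_i=\log\mathbb E[\mathrm e^{\sigma b_i\cdot G}\mid S,\Gamma]-\sigma^2|b_i|^2/2.$$
By Jensen's inequality and $\log x\le x-1$,
$$0\le\log\mathbb E[\mathrm e^{\sigma b_i\cdot G}\mid S,\Gamma]-\sigma b_i\cdot\widehat G\le\mathbb E[\mathrm e^{\sigma b_i\cdot G}-1-\sigma b_i\cdot G\mid S,\Gamma].$$
The right side has $L^2$ norm $O(\sigma^2)$, uniformly over projectors, because conditional expectation is a contraction. Thus $\|u-\widehat G\|_{L^2}=O(\sigma)$. Since $\varrho\le1$, the first claim follows.

Next, $\log M\ge I(\Gamma;S)+I(\Gamma;G\mid S)$. Gaussian laws maximize entropy for a given second moment, so
$$I(\Gamma;S)\ge h(T)-h(T-\lambda_\Gamma)\ge h(T)-\log(\sigma^d|\det B|)-\frac d2\log\frac{2\pi\mathrm e\,\mathbb E|u|^2}{d}.$$
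Similarly, $\mathbb E|G-\widehat G|^2=d(1-\varrho)$ gives
$$I(\Gamma;G\mid S)=I(G;S,\Gamma)\ge h(G)-h(G-\widehat G)\ge-\frac d2\log(1-\varrho).$$
Adding these bounds proves (4). ∎

**Lower bounds in Theorem 4.3.** Let $\Lambda$ serve $L$. For (i), we may assume $\operatorname{vol}(L)>0$. Take $S=T$ uniform on $L$, with the measurable solutions from Appendix A.1. Then (4) and $\varrho(1-\varrho)\le1/4$ give the bound.

For (ii), take $T$ constant at any $t\in L$. The first claim of the lemma shows that some point of $\Lambda$ is within $O(\sigma)$ of $t$. Hence $\mathcal N(L,\sigma)=O(M^*)$. ∎

### A.5 A Near-Optimal Projector

We use the following result. A periodic set is a finite union of translates of a lattice.

**Theorem A.2 (Ordentlich, Regev and Weiss, 2023, Theorem 1.7 and the remark after it).** Let $d\ge20$, $0<\varepsilon<1$, and let $\mathcal K\subset\mathbb R^d$ be a convex body. There is a periodic set $Q$ such that
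$$\operatorname{dens}(Q)\operatorname{vol}(\mathcal K)\le14\varepsilon^{-2}\big(d\log d+d\log(1280/\varepsilon)+2\big),$$
and every translate of $\mathcal K$ contains $(1\pm\varepsilon)\operatorname{dens}(Q)\operatorname{vol}(\mathcal K)$ points of $Q$.

**Upper bounds in Theorem 4.3.** Put
$$\Theta=G/|G|,\qquad\bar r=\mathbb E|G|,\qquad s=1-\frac1d,\qquad R=\frac{s\bar r}2,\qquad\epsilon=\frac1{4d^2}.$$
Then $\mathbb E[G\mid\Theta]=\bar r\Theta$. Also $\bar r\ge\sqrt{d-1}$, since $\operatorname{Var}|G|\le1$ by the Gaussian Poincaré inequality.

*Step 1: the code points.* Apply Theorem A.2 to the closed ball of radius $R$, with $\varepsilon=\epsilon/3$. For $2\le d<20$, use a sufficiently fine lattice instead. The counts $n(y)=\#\{q\in Q:|q-y|\le R\}$ are then positive and satisfy
$$\sup n\le(1+\epsilon)\inf n.\tag{5}$$
Their average is at most an absolute constant times $d^5\log d$. By Stirling's formula, the ball has volume at least an absolute constant times $d^{-1/2}(\pi\mathrm e/2)^{d/2}$. Since $s^{-d}\le4$, there is an absolute $c_0$ with
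$$s^{-d}\operatorname{dens}(Q)\le c_0d^6(2/\pi\mathrm e)^{d/2}.\tag{6}$$

*Step 2: caps overshoot.* For $u\in\mathbb R^d$, define a subset of the unit sphere by
$$\operatorname{Cap}(u)=\{\theta:|u-\bar r\theta/2|\le R\}=\{\theta:\bar r\,\theta\cdot u\ge|u|^2+\bar r^2/4-R^2\}.$$
It is empty unless $\bar r/(2d)\le|u|\le\bar r$. When it has positive measure, symmetry gives
$$\mathbb E[G\mid\Theta\in\operatorname{Cap}(u)]=\kappa(u)u.$$
The defining inequality of the cap gives $\kappa(u)\ge1$, and $\kappa(u)|u|\le\bar r$ gives $\kappa(u)\le2d$. The function $\kappa$ is continuous where it is defined.

*Step 3: dilution.* For a parameter $y\in\mathbb R^d$ and $q\in Q$, put
$$\alpha_q(\theta)=\frac{\mathbf 1\{\theta\in\operatorname{Cap}(q-y)\}}{n(y+\bar r\theta/2)},\qquad a_q=\mathbb E\alpha_q(\Theta).$$
Then $\sum_q\alpha_q=1$. Call $q$ *active* if $a_q>0$. Active points satisfy $|q-y|\le\bar r$, and all sums below run over them.

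Set $\kappa_q=\kappa(q-y)$ and $\bar\kappa=\sum_qa_q\kappa_q\ge1$, and define
$$\beta_q=\frac{\alpha_q+a_q(\kappa_q-1)}{\bar\kappa},\qquad w_q=\mathbb E\beta_q=\frac{a_q\kappa_q}{\bar\kappa}.$$
These functions are nonnegative and sum to one almost everywhere. The corresponding cell means are
$$c_q=\frac{\mathbb E[G\beta_q]}{w_q}=\frac{\mathbb E[G\alpha_q]}{a_q\kappa_q}.$$

By (5), the law of $\Theta$ weighted by $\alpha_q/a_q$ has density within $\epsilon$ of $1$ relative to the uniform law on its cap. Step 2 then gives $|c_q-(q-y)|\le\epsilon\bar r$. Since $\sum_qw_qc_q=0$, the point $\bar q=\sum_qw_qq$ satisfies $|\bar q-y|\le\epsilon\bar r$. Therefore
$$|c_q-(q-\bar q)|\le2\epsilon\bar r.\tag{7}$$

*Step 4: matching a given $t$.* Set $w_q=0$ for inactive $q$. Each $w_q$ is continuous in $y$. Indeed, cap boundaries are null for $d\ge2$, so $a_q$ is continuous by dominated convergence. The bound $a_q\kappa_q\le2d\,a_q$ handles the parameters where $a_q=0$, and only finitely many $q$ are active locally.

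Put $\lambda_q=\sigma sBq$ and
$$F(y)=\log\sum_qw_q(y)\exp(\lambda_q).$$
The function $F(y)-\sigma sBy$ is continuous and bounded. Given $t\in\mathbb R^d$, the map
$$y\mapsto y+(\sigma sB)^{-1}(t-F(y))$$
is therefore continuous with bounded range. By Brouwer's theorem it has a fixed point, at which $F(y)=t$. Fix such a $y$.

Expanding around $\bar q$ gives $t=\sigma sB\bar q+O(\sigma^2)$. For active $q$, define
$$v_q=\sigma^{-1}B^{-1}(\exp(\lambda_q-t)-\mathbf 1).$$
Uniformly in $t$ and $q$,
$$v_q=s(q-\bar q)+O(\sigma),\qquad\sum_qw_qv_q=0.\tag{8}$$
The second identity is exact, because $F(y)=t$.

*Step 5: exact correction.* Let
$$\xi=\sigma^{-1}B^{-1}\Big(\frac{d\nu_i}{d\nu_0}(G)-1\Big)_{i=1}^d.$$
Then $\mathbb E\xi=0$, and Taylor's theorem gives $|\xi-G|\le O(\sigma)\exp(O(1)|G|)$. Since $|G|$ is independent of $\Theta$, we have $\mathbb E[\xi\mid\Theta]=\bar r\Theta+O(\sigma)$ uniformly in $\Theta$. Consequently,
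$$\frac{\mathbb E[\xi\beta_q]}{w_q}=c_q+O(\sigma),\qquad J:=\mathbb E[\xi\Theta^\top]=\frac{\bar r}dI_d+O(\sigma).$$

Define the residuals $\delta_q=v_q-s\,\mathbb E[\xi\beta_q]/w_q$. By (7) and (8),
$$\sum_qw_q\delta_q=0,\qquad|J^{-1}\delta_q|\le2\epsilon d+O(\sigma)=\frac1{2d}+O(\sigma).$$
For small $\sigma$, the last bound is at most $1/d$, uniformly in $t$ and $q$. Hence the functions
$$\gamma_q=s\beta_q+w_q\Big(\frac1d+\Theta\cdot J^{-1}\delta_q\Big)$$
are nonnegative and sum to one. Moreover,
$$\mathbb E\gamma_q=w_q,\qquad\mathbb E[\xi\gamma_q]=s\,\mathbb E[\xi\beta_q]+w_q\delta_q=w_qv_q.$$
Multiplying the second identity by $\sigma B$ gives $\nu_i(\gamma_q)=w_q\exp(\lambda_{q,i}-t_i)$. This is (1).

*Step 6: counting.* Every point $\lambda_q$ used for $t$ lies within $O(\sigma)$ of $t$. The periodic set $\sigma sBQ$ has a period cell of diameter $O(\sigma)$. Let $L_r$ denote the $r$-neighborhood of $L$. Counting period cells and applying Lemma 3.3 gives
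$$M^*\le\frac{s^{-d}\operatorname{dens}(Q)}{\sigma^d|\det B|}\operatorname{vol}(L_{O(\sigma)}).$$
Since $L$ is compact, $\operatorname{vol}(L_{O(\sigma)})\to\operatorname{vol}(L)$. Together with (6), this proves (i). The bound $\operatorname{vol}(L_{O(\sigma)})=O(\sigma^d\mathcal N(L,\sigma))$ proves (ii). ∎

**Proof of Corollary 4.4.** Apply Lemma A.1 under $\mathbb P^0$, with $S=Z_c$, $G=Z_e$ and $T=\ell(Z_c)$. Its hypothesis holds by (3), and its proof does not require the $\lambda_m$ to be distinct. The density bound gives $h(T)\ge\log(\operatorname{vol}(L)/D)$.

Comparing (4) with $M\le AM^*$ and Theorem 4.3(i) yields
$$\liminf_{\sigma\to0}4\varrho(1-\varrho)\ge(c_0d^6AD)^{-2/d}\ge1-\frac2d\log(c_0d^6AD).$$
The identity $4\varrho(1-\varrho)=1-4(\varrho-\tfrac12)^2$ completes the proof. ∎
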